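# Relating Metric Distortion and Fairness by Rotating the Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric voting, an alternative can be judged by its *distortion*, which compares its total cost with the optimum. It can also be judged by its *fairness ratio*, which makes the same comparison for the $k$ largest agent costs, for all $k$ at once. Goel, Hulett and Krishnaswamy proved that the worst-case fairness ratio exceeds the worst-case distortion by strictly less than 2, whenever the latter is finite. We give a proof that consists of one inequality, summed over the $N$ cyclic shifts of the $N$ agents. It needs no case distinction and no auxiliary lemma. It yields the additive constant $2-2/N$, which is the best possible for a fixed metric. The argument also covers sets of winners with additive costs, and every monotone norm of the agent costs that is invariant under cyclic shifts.

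## 1 Introduction

A social choice rule sees how the agents rank the alternatives, but not what each alternative costs them. In the metric model [2], these costs are distances in an unknown metric space. The distortion of a rule is the worst factor by which the total cost of its choice exceeds the optimum. Since a small total can conceal a few very large costs, the fairness ratio [5] asks for more: for every $k$, the sum of the $k$ largest costs should be close to the smallest achievable.

Goel, Hulett and Krishnaswamy [4] showed that these two measures, when finite, differ by less than 2. Every distortion bound is therefore also a fairness bound. Their proof estimates a ratio of total costs from below, treating the $k$ worst-off agents separately from the others. The others may be more or fewer than $k$, so the argument divides into cases.

We avoid this by comparing only groups of the same size. Seat the $N$ agents at a round table, and rotate the group of the $k$ worst-off agents through all $N$ positions. Let $g$ be the optimal sum of the $k$ largest costs. Each rotated group pays at most $2g$ less than the original group. Together the rotated groups cover the agents evenly, so on average they pay at most $g$ times the distortion. One of the $N$ positions is the original one and loses nothing, which makes the gap at most $2(N-1)/N$.

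### 1.1 Our Results

Our contribution is the proof just outlined. The bound it establishes is that of [4]. Complete proofs appear in Appendix A, and none relies on an outside result.

**Single-Winner Rules.** We prove the main theorem of [4] (Theorem 5 there) in full. This includes its strict inequality and the fixed-metric bound from which its authors derive it.

**Result 1 (Theorem 2).** *With $N$ agents, the fairness ratio of an alternative is at most its distortion plus $2-2/N$, both for a fixed metric and in the worst case over the metrics consistent with given rankings. When the distortion is finite, the gap is thus strictly less than 2.*

For a fixed metric, an example from [4] attains this constant (Theorem 3). The proof also uses very little symmetry, so it applies to other objectives.

**Result 2 (Theorem 4).** *In a fixed metric, an alternative of finite distortion $D$ is a $(D+2-2/N)$-approximation for every monotone norm of the agent costs that is invariant under cyclic shifts.*

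**Multiple-Winner Rules.** The extension to sets of winners [4, Theorem 9] comes from the same proof.

**Result 3 (Theorem 5).** *Result 1 holds for sets of a given size, when an agent's cost for a set is the sum of her costs for its members.*

### 1.2 Related Literature

Metric distortion was introduced by Anshelevich, Bhardwaj and Postl [2]. The fairness ratio, and the use of the quadrilateral inequality to describe metric costs, come from Goel, Krishnaswamy and Munagala [5].

The original proof [4] averages the quadrilateral inequality between the $k$ worst-off agents and each remaining agent, and substitutes the result into a ratio of total costs. It twice bounds an average by the average of the $k$ largest terms. It treats $k\le N/2$, $k\ge N/2$ and $N=1$ separately. We keep its starting inequality and its plan of working one metric at a time.

The closest later work we know is by Han, Jerrett and Anshelevich [7]. Their statements concern alternatives that are optimal for two different values of $k$, but their proofs adapt to the present question.

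- Their Theorem 3.1 bounds the distance between two alternatives by averaging over agents, and then applies a lemma on averages of largest terms. This argument is short, but its constant is 2, so it does not give the strict inequality of [4]. Strictness must survive a supremum over metrics, which calls for a saving that is uniform in the metric.
- Their Theorem 3.6 obtains such a saving for $k\le N/2$. It does so by again separating the worst-off agents from the rest, in a longer computation with three lemmas.

| Argument | Additive constant | Splits the agents in two | Cases |
|---|---|---|---|
| [4, Theorem 5] | $2-2/N$ | yes | three |
| [7, Theorem 3.1], adapted | $2$ (not strict) | no | one |
| [7, Theorem 3.6], adapted | $2-2k/N$ | yes | covers only $k\le N/2$ |
| This paper | $2-2/N$ | no | one |

In our proof, a single count replaces both the lemma on averages and the extra work needed for strictness.

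Our tools are familiar. Pairing agents with distinct partners is used in analyses of particular rules, such as the rule of Gkatzelis, Halpern and Shah [3], whose fairness ratio is 3. Averaging around a circle is a standard device, best known from Katona [8]. The quadrilateral inequality for sets appears in [4] and in Han and Anshelevich [6], and we prove it as the latter do.

## 2 Preliminaries

### 2.1 Social Choice Rules

There is a set $\mathcal V$ of $N\ge1$ agents and a finite, nonempty set $\mathcal C$ of alternatives. An *instance* $\sigma$ gives each agent $v$ a strict ranking $\succ_v$ of $\mathcal C$. A single-winner rule selects one alternative for each instance, and an $\ell$-winner rule selects $\ell$ of them.

### 2.2 Metric Costs

**Definition 1.** A *metric* is a nonnegative symmetric function $d$ on pairs from $\mathcal V\cup\mathcal C$ that satisfies $d(x,x)=0$ and the triangle inequality. It is *consistent* with $\sigma$ if $c\succ_v c'$ implies $d(v,c)\le d(v,c')$.

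Agent $v$ pays $d(v,c)$ for alternative $c$. For agents $v,w$ and alternatives $c,c'$, the path $v,c',w,c$ gives the *quadrilateral inequality*

$$d(v,c)\le d(w,c)+d(v,c')+d(w,c'). \tag{1}$$

For a group $W$ of agents we write $d(W,c)=\sum_{w\in W}d(w,c)$.

### 2.3 Distortion

The total cost of $c$ is $\phi(c,d)=d(\mathcal V,c)$, and

$$\mathrm{distortion}(c,d)=\max_{c'\in\mathcal C}\frac{\phi(c,d)}{\phi(c',d)}.$$

Here and below, $0/0=1$ and $x/0=\infty$ for $x>0$. The supremum over all metrics consistent with $\sigma$ is written $\mathrm{distortion}(c,\sigma)$.

### 2.4 Fairness

The sum of the $k$ largest costs for $c$ is $\phi_k(c,d)=\max_{|W|=k}d(W,c)$. The fairness ratio is

$$\mathrm{fairness}(c,d)=\max_{1\le k\le N}\ \max_{c'\in\mathcal C}\frac{\phi_k(c,d)}{\phi_k(c',d)}.$$

Again, $\mathrm{fairness}(c,\sigma)$ is the supremum over consistent metrics. For a rule, each measure is the worst case, over instances, of its value at the rule's choice.

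## 3 Relating Distortion and Fairness

The main theorem places the fairness ratio in a short interval above the distortion.

**Theorem 2 (Goel, Hulett and Krishnaswamy [4]).** *For every metric $d$ and alternative $c$,*

$$\mathrm{distortion}(c,d)\ \le\ \mathrm{fairness}(c,d)\ \le\ \mathrm{distortion}(c,d)+2-\frac2N.$$

*The same holds with any instance $\sigma$ in place of $d$. In particular, if $\mathrm{distortion}(c,\sigma)$ is finite, then*

$$\mathrm{fairness}(c,\sigma)-2<\mathrm{distortion}(c,\sigma).$$

Finiteness is implicit in the strict inequality of [4], since otherwise both sides are infinite. The theorem shows that a rule with distortion at most $\beta$ has fairness ratio at most $\beta+2$.

The constant cannot be lowered for fixed metrics. This is shown by the example in Fig. 1 of [4], taken with $\delta=0$.

**Theorem 3.** *For every $N\ge 1$, there are a metric $d$ on the line with $N$ agents and an alternative $c$ such that $\mathrm{fairness}(c,d)-\mathrm{distortion}(c,d)=2-2/N$.*

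### 3.1 Bounds for Other Objectives

Number the agents by the integers modulo $N$. Call a norm $F$ on $\mathbb R^N$ *monotone* if $F(x)\le F(y)$ whenever $0\le x\le y$ coordinatewise. Call it *cyclic* if shifting the coordinates cyclically leaves it unchanged.

**Theorem 4.** *Let $F$ be a monotone cyclic norm, and suppose $D=\mathrm{distortion}(c,d)$ is finite. Then for every alternative $c'$,*

$$F\big(d(\cdot,c)\big)\le\Big(D+2-\frac2N\Big)\,F\big(d(\cdot,c')\big).$$

For norms invariant under all permutations, this is the known consequence of a fairness bound [5]. Cyclic norms form a larger class. Suppose the agents fall into $r$ groups of equal size, and number them so that the groups are the residue classes modulo $r$. Then the largest group average and the average of the group maxima are both given by monotone cyclic norms. Amanatidis et al. [1] obtain distortion bounds for these two objectives directly.

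## 4 Distortion and Fairness for Multiple-Winner Rules

Fix $1\le\ell\le|\mathcal C|$. For a set $S$ of $\ell$ alternatives, let $d(v,S)=\sum_{c\in S}d(v,c)$. Define its distortion and fairness ratio as in Section 2, comparing $S$ with all sets of size $\ell$.

**Theorem 5.** *Theorem 2 holds with any set $S$ of $\ell$ alternatives in place of $c$.*

## 5 Conclusion

The link between distortion and fairness follows from comparing the worst-off group with its own rotations. This accounts for both factors in the constant $2\cdot\frac{N-1}{N}$. The factor 2 counts the two trips to the competing alternative in the quadrilateral inequality. The factor $\frac{N-1}{N}$ is the fraction of rotations other than the identity.

## References

1. G. Amanatidis, E. Anshelevich, C. Jerrett and A. A. Voudouris. Metric distortion under group-fair objectives. arXiv:2404.14180, 2024.
2. E. Anshelevich, O. Bhardwaj and J. Postl. Approximating optimal social choice under metric preferences. *AAAI*, 2015.
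3. V. Gkatzelis, D. Halpern and N. Shah. Resolving the optimal metric distortion conjecture. *FOCS*, 2020. arXiv:2004.07447.
4. A. Goel, R. Hulett and A. K. Krishnaswamy. Relating metric distortion and fairness of social choice rules. arXiv:1810.01092, 2018.
5. A. Goel, A. K. Krishnaswamy and K. Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. *ACM EC*, pages 287–304, 2017.
6. Y. Han and E. Anshelevich. Compatibility of max and sum objectives for committee selection and $k$-facility location. arXiv:2507.17063, 2025.
7. Y. Han, C. Jerrett and E. Anshelevich. Optimizing multiple simultaneous objectives for voting and facility location. arXiv:2212.03467, 2022.
8. G. O. H. Katona. A simple proof of the Erdős–Chao Ko–Rado theorem. *Journal of Combinatorial Theory, Series B*, 13:183–184, 1972.

## A All Proofs

**Proof of Theorem 2.** Taking $k=N$ gives the lower bound. For the upper bound we may assume that $D=\mathrm{distortion}(c,d)$ is finite. Fix $k$ and $c'$, and put $g=\phi_k(c',d)$, so that any $k$ agents together pay at most $g$ for $c'$.

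Number the agents by the integers modulo $N$, and let $K$ consist of $k$ agents farthest from $c$. For each shift $j$, adding (1) over the pairs $(v,v+j)$ with $v\in K$ gives

$$\phi_k(c,d)=d(K,c)\le d(K+j,c)+2g,$$

and for $j=0$ this holds without the term $2g$. Summing over the $N$ shifts,

$$N\phi_k(c,d)-2(N-1)g\ \le\ \sum_j d(K+j,c)\ \le\ D\sum_j d(K+j,c')\ \le\ DNg.$$

The middle step holds because the groups $K+j$ cover every agent exactly $k$ times, so the two sums equal $k\phi(c,d)$ and $k\phi(c',d)$.

Thus $\phi_k(c,d)\le(D+2-2/N)\,\phi_k(c',d)$ for all $k$ and $c'$, which is the upper bound. Taking suprema over consistent metrics gives the bounds for $\sigma$, and the strict inequality follows from $2-2/N<2$. ∎

**Proof of Theorem 3.** On the real line, put one agent at $0$ and the others at $2$. There are two alternatives, $c'$ at $1$ and $c$ at $3$. Then $\phi_k(c',d)=k$ and $\phi_k(c,d)=k+2$ for every $k$. So $c$ has fairness ratio $3$ and distortion $1+2/N$. ∎

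**Proof of Theorem 4.** Let $a=d(\cdot,c)$ and $b=d(\cdot,c')$, and let $R$ be the shift $(Rx)_v=x_{v+1}$. By (1), we have $a\le R^ja+b+R^jb$ coordinatewise for $j\ne0$, while $a=R^0a$. Also $\sum_jR^ja\le D\sum_jR^jb$, since the coordinates of these two sums all equal $\phi(c,d)$ and $\phi(c',d)$ respectively. Hence

$$Na\ \le\ D\sum_{j=0}^{N-1}R^jb+\sum_{j=1}^{N-1}\big(b+R^jb\big).$$

Since $F$ is a monotone cyclic norm, $NF(a)\le\big(DN+2(N-1)\big)F(b)$. ∎

**Proof of Theorem 5.** Given $S=\{c_1,\dots,c_\ell\}$ and $T=\{c'_1,\dots,c'_\ell\}$, add (1) over the pairs $(c_i,c'_i)$ to get

$$d(v,S)\le d(w,S)+d(v,T)+d(w,T).$$

The proof of Theorem 2 uses only that the costs are nonnegative and satisfy (1). It therefore applies with the sets of size $\ell$ as the alternatives. ∎
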